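# Optimal Trigger Counts of Fixed, Relative and Switched Thresholds for Cruising Autonomous Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold strategies for event-triggered formation control are usually ranked by simulating one controller for each. This paper determines how many triggers a strategy forces under the best controller with a continuous command. The vehicle is a double integrator that must ultimately stay near its slot despite an unknown constant drag, using position samples with bounded adversarial errors. With one trigger per axis and rational parameters, the optimal count up to time $T$ is, for almost every drag, of order $T$ for the fixed threshold and $\log^2T$ for the relative threshold. A continuous switched threshold with a wide enough inner zone achieves $\log^2T/\log\log T$ when the drag lies more than one step inside its fixed zone. No continuous piecewise-affine threshold with algebraic coefficients and slopes in $(-1,1)$ does better. If the drag drifts at a small rate $\nu$, the corresponding optimal trigger rates are of order $1$, $\nu^{1/3}\log(1/\nu)$ and $(\nu\log(1/\nu))^{1/3}$. A joint longitudinal and lateral trigger reduces all three strategies to $\log T$ and $\nu^{1/3}$. All upper bounds hold with a uniform minimum inter-event time.

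**Index Terms.** Event-triggered control, formation control, autonomous vehicles, fundamental limits.

## I. Introduction

A vehicular formation spends much of its time cruising, when each controller only has to cancel a drag that it does not know. Event-triggered control (ETC) is attractive in this regime because it updates the actuator only when needed [1]. Xing et al. [2] proposed three strategies that compare a command with the input currently held, using a fixed, a relative or a switched threshold. Xue et al. [3] combined ETC with an observer driven by inaccurate position samples. Wang, Zhang, Zhao and Yu [4] applied all three strategies to the longitudinal and lateral control of autonomous vehicles (AVs). Later designs address state constraints [5], saturation and delay [6].

These studies establish boundedness and exclude Zeno behavior, while efficiency is assessed by simulation. In [4, Table V], the leading vehicle triggers 1888, 7111 and 7033 times under the fixed, relative and switched strategies. Such numbers reflect the control law as well as the strategy. We therefore ask: *how many triggers does each strategy force, however well the controller is designed?*

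For fixed steps, it is known that quantized levels and constant loads can produce limit cycles [7]–[9]. The linear lower bound below is a simple form of this effect. Reachability with quantized inputs is studied in [10]. Fundamental limits of ETC are available for stabilization over delayed channels [11] and for $\ell_2$ performance [12]. To our knowledge, earlier work does not give optimal counts for the relative or switched strategy, or separate the three strategies over all continuous commands.

Our starting point is that a continuous command meets its threshold exactly. Each input level then has only two possible successors, and the threshold defines an iterated function system. We approximate the drag by iterating this system backward, as in $\beta$-expansions and $\beta$-encoders [13], [14]. The lower bounds use the algebraic separation argument familiar from self-similar measures [15], [16]. The cube-root observation window is the usual balance in differentiating noisy signals [17].

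Table I summarizes the results. The contributions are in three parts:

1. We obtain matching upper and lower bounds for the three strategies. The fixed threshold, which triggers least in [4], has the worst optimal order. A switched threshold can be strictly better than both of its ingredients.
2. We identify the mechanism. A convex corner of the threshold lets the input approach any value exponentially fast, but even a tiny refinement of a level takes many triggers. Steps that can be undone allow an accurate level to be reused.
3. We show that a common Euclidean trigger for both axes removes the differences in order.

**Table I. Optimal orders for continuous commands.** Parameters are rational, and the switched threshold satisfies the conditions of Section III-C.

| Strategy | Count, constant drag | Rate, drifting drag |
|---|---|---|
| Fixed | $T$ | $1$ |
| Relative | $\log^2T$ | $\nu^{1/3}\log(1/\nu)$ |
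| Switched, drag range outside the reversible set | $\log^2T$ | $\nu^{1/3}\log(1/\nu)$ |
| Switched, drag range inside the reversible set | $\log^2T/\log\log T$ | $(\nu\log(1/\nu))^{1/3}$ |
| Any of these, joint trigger | $\log T$ | $\nu^{1/3}$ |

Section II formulates the problem and gives the observer. Section III describes the controller and the strategies. Section IV states and proves the theorems. Section V gives an example, and Section VI concludes.

## II. Problem Formulation

### A. Dynamical Modeling of AVs

We use the point-mass model of [4] with an exogenous drag. The slots of the formation move at a common constant velocity. Along one axis, the deviation $x$ of a vehicle from its slot satisfies

$$\dot x=v,\qquad \dot v=u-d(t).\tag{1}$$

The unknown drag takes values in a compact interval $I\subset[-R,R]$ of positive length. It is Lipschitz with a known bound $|\dot d|\le\nu$, and $\nu=0$ means constant drag. Also $|x(0)|,|v(0)|\le R$. The position is sampled with period $\Delta$, with arbitrary errors of magnitude at most $\rho>0$.

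A *controller* is any deterministic causal map from the samples to a continuous command $w$, with a prescribed value $w(0)=u_0\in[-R,R]$. Continuity is the property invoked in [4] to exclude Zeno behavior. Starting from $t_0=0$, the applied input is

$$u(t)=w(t_k)\ \text{ on }[t_k,t_{k+1}),\qquad t_{k+1}=\inf\{t>t_k:|w(t)-w(t_k)|\ge\theta(w(t_k))\}.\tag{2}$$

The intervals $[t_k,t_{k+1})$ are called *holds*, and the values of $u$ are called *levels*. Let $N(T)$ be the number of triggers in $(0,T]$.

**Assumption 1.** The threshold $\theta:\mathbb R\to(0,\infty)$ is continuous and has finitely many affine pieces. Their slopes lie in $(-1,1)$, and their slopes and intercepts are algebraic numbers.

In particular, $\inf\theta>0$. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on the horizon, the observation window or $\nu$.

### B. Observer Design

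The controller knows its own input, so it has noisy samples of $q(t)=x(t)-\int_0^t\!\int_0^s u$, where $\ddot q=-d$. Let $t'$ be the latest sampling time. Choose a window $W\le t'$ that is an even multiple of $\Delta$ and satisfies $\nu W^3\le1$. Let $\hat q$ be the quadratic interpolating the samples of $q$ at $t'-W$, $t'-W/2$ and $t'$. Define

$$\hat x(t)=\hat q(t)+\int_0^t\!\!\int_0^s u,\qquad \hat v=\dot{\hat x},\qquad \hat d=-\ddot{\hat q}.$$

Then $\ddot{\hat x}=u-\hat d$. For each fixed $k\ge1$, the error $e=\hat x-x$ satisfies

$$|e(t')|\le\rho,\qquad W|\dot e|+W^2|\hat d-d|\le C_k\quad\text{on }[t',t'+kW].\tag{3}$$

Indeed, $|e'''|\le\nu$, so the quadratic Taylor polynomial of $e$ at $t'$ is bounded by $\rho+1$ at the three nodes. Rescaling time by $W$ gives (3).

### C. Performance Measure

Fix a tolerance $B>\rho$ and a dwell time $t^*>0$. A controller is *admissible* if, for every allowed drag, initial state and error sequence, all holds last at least $t^*$ and $|x(t)|\le B$ for all large $t$.

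For $\nu=0$, a threshold has *optimal count* $\varphi(T)$ if both of the following hold:

- Some admissible controller has $N(T)=O(\varphi(T))$ for all drags, initial states and errors.
- For every admissible controller, every initial state and almost every $d\in I$, some error sequence gives $\liminf_{T\to\infty}N(T)/\varphi(T)>0$.

It has *optimal rate* $\psi(\nu)$ if, as $\nu\downarrow0$,

$$\inf_{\text{admissible controllers}}\ \sup_{\text{drags, states, errors}}\ \limsup_{T\to\infty}\frac{N(T)}T=\Theta(\psi(\nu)).$$

## III. Main Result

Since $w$ is continuous, every trigger applies one of the two maps

$$f_\pm(u)=u\pm\theta(u).$$

Both are increasing bi-Lipschitz bijections of $\mathbb R$. A *path* is a sequence of levels obtained by such steps. Any path with prescribed hold times of at least $t^*$ can be realized in (2): keep $w=u$, and move $w$ linearly to the next level during the last $t^*$ seconds of each hold.

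Two properties of $\theta$ determine the answer.

**Reversible levels.** Consider the levels $u$ that start a closed path of at most $L$ steps visiting both $[u+1/L,\infty)$ and $(-\infty,u-1/L]$. Let $\mathcal R_L$ be the interior of this set. The *reversible set* is $\mathcal R=\bigcup_{L\ge1}\mathcal R_L$.

**Wide corners.** Measure distances in units of the local threshold:

$$D(u,u')=\Big|\int_u^{u'}\frac{dz}{\theta(z)}\Big|.$$

For a point $b$ with $\theta'(b-)<\theta'(b+)$, let $K$ be the smallest interval containing $f_\pm(b)$ and $f_\pm^{-1}(b)$, and let $r=\max_\pm D(b,f_\pm(b))$. We call $b$ a *wide corner* if $\theta$ is convex on an open interval $\Omega$ containing every point at $D$-distance at most $r$ from $K$. Every nonconstant convex threshold has a wide corner.

We consider three cases:

- **Case 1:** $\theta$ is constant.
- **Case 2:** $\theta$ has a wide corner and $I\cap\mathcal R=\emptyset$.
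- **Case 3:** $\theta$ has a wide corner and $I\subset\mathcal R$.

The controller is built from sweeps. A *sweep* with constants $A\ge1$ and $L$ is a path of at most $L$ steps whose accelerations $u-\hat d$ have magnitude at most $A$. Three of them, called *keys*, must have signs $+,-,+$ in this order and magnitude at least $1/A$. The last level is not a key, and its hold is not part of the sweep.

A *cycle* starting at time $t$ refreshes the observer and executes at least $n_0$ consecutive sweeps. Their hold times are chosen so that each sweep ends with $\hat v=0$. Each of the first $n_0$ sweeps displaces $\hat x$ by $-\hat x(t)/n_0$, and the others displace it by zero. The final level is then held for a *parking time* $\ell$.

**Algorithm 1.** The constants $n_0$, $\kappa$ and $T_0$ are chosen in Section IV. Hold $u_0$ until $T_0$, and bring $\hat x$ to rest at zero with one slow sweep. Then repeat the following *stage*.

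1. At the current time $t$, let $W$ be the largest even multiple of $\Delta$ not exceeding $\min(t,\nu^{-1/3})$. Put $M=\lceil2\log_2W\rceil$.
2. In Case 1, run one cycle of $n_0$ closed sweeps, with $\ell=0$.
3. In Case 2, run one cycle of $M$ sweeps ending within $2^{-M}$ of $\hat d$, with $\ell=\kappa W$.
4. In Case 3, run the cycle of Case 2, followed by $M$ cycles of $n_0$ closed sweeps each. In all of them, use $\ell=\kappa W$ if $\nu=0$ and $\ell=\kappa WM^{-1/3}$ if $\nu>0$.

### A. Fixed-threshold Strategy

Here $\theta=\varsigma$, which is Case 1. The input is confined to $u_0+\varsigma\mathbb Z$, so a better drag estimate cannot give a better level.

### B. Relative-threshold Strategy

Here $\theta(u)=\zeta|u|+\xi$, with $0<\zeta<1$ and $\xi>0$. The corner at zero makes it possible to reach accuracy $\eta$ in $O(\log(1/\eta))$ steps. For rational $\zeta$, no level is reversible. A speed correction therefore destroys the accurate level, which must be rebuilt.

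### C. Switched-threshold Strategy

We take the two thresholds to agree at the switching boundary $S>0$, that is, $\varsigma=\zeta S+\xi$. Equation (12) and Algorithm 1 of [4] place the two zones in opposite orders, so we treat both:

$$\theta_{\wedge}(u)=\min(\zeta|u|+\xi,\varsigma),\qquad \theta_{\vee}(u)=\max(\zeta|u|+\xi,\varsigma).\tag{4}$$

For $\theta_\wedge$ we also require $S>2\xi/(1-\zeta)$. The relative zone is used to build an accurate level. The closed path $u,\ u+\varsigma,\ u,\ u-\varsigma,\ u$ in the fixed zone corrects the speed without losing that level.

**Remark 1.** Running Algorithm 1 on each axis of each AV gives ultimate spacing errors of at most $2B$, for any formation size. Conversely, if the leader's error and all spacing errors are ultimately at most $B$, then AV-$i$ ultimately stays within $iB$ of its slot, so the lower bounds apply to it. Access to the other vehicles' samples does not affect their proofs. Once the other drags, initial states and errors are fixed, those samples are determined by past commands.

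## IV. Stability and Trigger Analysis

**Theorem 1.** *Let Assumption 1 hold, let $B>\rho$, and let $t^*>0$ be sufficiently small, independently of $\nu$. For (1)–(2), the optimal count and optimal rate are*

$$\begin{array}{lll}
\text{Case 1:}& T,& 1,\\
\text{Case 2:}& \log^2T,& \nu^{1/3}\log(1/\nu),\\
\text{Case 3:}& \log^2T/\log\log T,\quad& (\nu\log(1/\nu))^{1/3}.
\end{array}$$

*Algorithm 1 attains them with a bounded Lipschitz command. The lower bounds hold for every $B$ and $t^*$. Those of Case 3 hold for every $I$ and every threshold satisfying Assumption 1.*

The proof uses four lemmas. The first two serve the lower bounds, and the last two justify the algorithm. When we restrict attention to a time interval, holds are truncated to it.

**Lemma 1.** *Suppose that $u$ is constant and $|x|\le B$ on an interval of length $h$. Then, throughout the interval,*

$$h|v|+h^2|u-d|\le C(B+\nu h^3).$$

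*If $\dot d$ is constantly $\nu$ or $-\nu$ there, then also $\nu h^3\le CB$.*

*Proof.* For $k=0,1,2$, the $k$th derivatives of $x$ and of its quadratic Taylor polynomial differ by at most $\nu h^{3-k}$. In the second statement, $x$ is itself a cubic. Rescale to $[0,1]$ and use the equivalence of norms on polynomials of degree at most three. ∎

**Lemma 2 (cost of changing an accurate level).** *Under Assumption 1, there are $c_0>0$ and sets $E_H\subset\mathbb R$, depending only on $\theta$, with the following properties.*

*(a) $E_H$ is a union of $O(H^{1/20})$ intervals of total length $O(H^{-2/5})$.*

*(b) Given $B$ and $t^*$, let $H$ be large. Consider a trajectory with dwell time $t^*$, on a time interval where $|x|\le B$ and $|\dot d|\le H^{-4}$. Call a hold long if it lasts at least $H$. Suppose that a long hold ends with drag $d_0\notin E_H$, and that the next long hold is reached after $m\le c_0\log H$ triggers. Then the two holds have the same level, and $d_0\in\mathcal R$.*

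*Proof.* A *branch* is an affine piece of $f_+$ or $f_-$, extended to $\mathbb R$. There is $\Gamma\ge2$ such that, for every $m\ge1$:

- there are at most $\Gamma^m$ compositions $g(u)=\alpha u+\beta$ of at most $m$ branches, including the empty composition;
- each has $\Gamma^{-m}\le\alpha\le\Gamma^m$;
- each of $\alpha-1$ and $\beta$ is either zero or at least $\Gamma^{-m}$ in magnitude.

Only the last property needs an argument. Choose a positive integer $Q$ whose product with every branch coefficient is an algebraic integer. Then $Q^m(\alpha-1)$ and $Q^m\beta$ are algebraic integers in a fixed number field, with all conjugates bounded by $C^m$. A nonzero algebraic integer has norm at least one in magnitude, which gives the bound.

Put $c_0=1/(20\log\Gamma)$, and let $g$ range over compositions of at most $c_0\log H$ branches. Let $E_H$ consist of the points $z$ for which some $g(z)$ is within $H^{-1/2}$ of a breakpoint of $\theta$, or $|g(z)-z|\le H^{-1/2}$ for some $g\ne\mathrm{id}$. Each condition defines an empty set or an interval of length at most $2H^{-9/20}$. This proves (a).

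For (b), let $a_0,\dots,a_m$ be the levels from the first long hold to the second. The drag changes by at most $mH^{-3}$ between these holds. Lemma 1, applied to subintervals of length $H$, gives

$$|a_0-d_0|+|a_m-d_0|\le CH^{-2}.$$

It also gives $|v|\le C/H$ at the end of the first hold and at the start of the second.

Let $d_0,\dots,d_m$ be the path with the same signs as $a_0,\dots,a_m$. By induction, $|a_i-d_i|\le CH^{-39/20}$, and $d_i$ is more than $H^{-1/2}$ from every breakpoint. Both paths therefore use the same branches. Their composition $g$ satisfies $|g(d_0)-d_0|<H^{-1/2}$, so $g=\mathrm{id}$. Hence $a_m=a_0$, and the same signs give a closed path from every level near $d_0$.

Suppose that all $d_i\ge d_0$. Then $m\ge2$ and $d_1=d_0+\theta(d_0)$. Between the two long holds, $v$ increases by at least

$$t^*\inf\theta-CmH\cdot H^{-39/20}=t^*\inf\theta-o(1).$$

This contradicts the bounds on $v$. The case in which all $d_i\le d_0$ is symmetric. The closed path thus visits both sides of $d_0$, and $d_0\in\mathcal R$. ∎

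For later use, we state the next lemma in the plane as well. A planar sweep has three keys for each axis, parallel to that axis. The keys of the first axis precede those of the second.

**Lemma 3 (steering).** *For given $A,L$, there are $c_1,C_1>0$ with the following property. Take any sweep, any $p>0$, an initial speed of at most $c_1p$, and a desired displacement of magnitude at most $c_1p^2$. Then there are hold times in $[c_1p,C_1p]$ for which $\hat x$ ends at rest with exactly this displacement. During the sweep, $\hat x$ moves at most $C_1p^2$ from its starting point.*

*Proof.* By scaling, take $p=1$. Hold every non-key level for time $c_1$. For axis $j$, take a parameter $\omega_j\in[1/(2A),2A]$. Hold its first key until $\hat v_j=1$ and its second until $\hat v_j=-\omega_j$. Hold its third until $\hat v_j$ cancels the total increment of the later non-key levels. The final velocity is then zero.

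If the keys have magnitudes $a_1,a_2,a_3$, their hold times are $1/a_1$, $(1+\omega_j)/a_2$ and $\omega_j/a_3$, up to $O(c_1)$. For small $c_1$, these exceed $c_1$ and are bounded. Before the first key and after the third, $\hat v_j=O(c_1)$. The displacement along axis $j$ is therefore a continuous function of the parameters, equal to

$$\frac12\Big(\frac1{a_1}+\frac1{a_2}\Big)-\frac{\omega_j^2}2\Big(\frac1{a_2}+\frac1{a_3}\Big)+O(c_1).$$

This is at least $3/(4A)-O(c_1)$ at the lower endpoint for $\omega_j$, and at most $-3A+O(c_1)$ at the upper endpoint.

For one axis, the intermediate value theorem gives the desired displacement. For two, use the Poincaré–Miranda theorem [18]: a continuous map from a rectangle to $\mathbb R^2$ has a zero if its $j$th component has opposite signs on the two sides perpendicular to axis $j$, for $j=1,2$. Speeds and hold times are bounded, which gives the last assertion. ∎

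**Lemma 4 (building an accurate level).** *Suppose that $\theta$ satisfies Assumption 1 and has a wide corner. For every $R'>0$, there are $A,L$ with the following property. For all $u,a\in[-R',R']$ and $n\ge1$, some path in $[-A,A]$ leads from $u$ to within $2^{-n}$ of $a$. It consists of $n$ blocks of at most $L$ steps. Each block visits, in order, a level above $R'+1$, a level below $-R'-1$, and a level above $R'+1$.*

*Proof.* Let $b,K,r,\Omega$ be as in Section III, and put $K_0=[f_-(b),f_+(b)]$.

*Step 1: convexity gives contraction.* In the metric $D$, the derivative of $f_\pm$ is

$$J_\pm(z)=\frac{\theta(z)\pm\theta'(z)\theta(z)}{\theta(f_\pm(z))}.$$

The numerator is the tangent line of $\theta$ at $z$, evaluated at $f_\pm(z)$. Both one-sided values of $J_\pm$ are thus at most one when $z,f_\pm(z)\in\Omega$. For such steps, the corner gives

$$J_+(z-)<1\ \text{ if }z\le b<f_+(z),\qquad J_-(z+)<1\ \text{ if }f_-(z)<b\le z.\tag{5}$$

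*Step 2: a contracting path to every target.* Start from $a\in K_0$ and go backward in four phases, some of which may be empty:

1. Apply $f_-^{-1}$ until the level exceeds $b$.
2. Apply $f_+^{-1}$ until it is below $b$.
3. Apply $f_-^{-1}$ until it is at least $b$.
4. Apply $f_+^{-1}$ until it is below $f_+(b)$.

All these levels lie in $K$, and the last one, $z$, lies in $[b,f_+(b))\subset\operatorname{int}K_0$. The corresponding forward composition $F$ has $F(z)=a$ and contains a step of each type in (5). Both of its one-sided $D$-derivatives at $z$ are therefore less than one.

For $a'$ in a small neighborhood of $a$, the point $z'=F^{-1}(a')$ lies in $K_0$. The derivative of $F$ is bounded away from one on a ball of fixed radius about $z'$. Moreover, the closed $r$-balls about the levels of the path from $z'$ lie in $\Omega$. By Step 1 and continuity, each step maps one such ball into the next without expansion. Thus $F$ contracts distances from $z'$, up to radius $r$, by a fixed factor.

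By compactness of $K_0$, there are $L_0$ and $\lambda<1$ such that every $a\in K_0$ has a point $z\in K_0$ and a composition $F$ of at most $L_0$ steps with

$$F(z)=a,\qquad D(F(u),a)\le\lambda D(u,z)\quad\text{whenever }D(u,z)\le r.\tag{6}$$

*Step 3: blocks.* Enlarge $R'$ so that $K_0\subset[-R',R']$. From $a\in[-R',R']$, go backward above $R'+2$, below $-R'-2$, above $R'+2$, and then into $K_0$. This takes a bounded number of steps, so the forward map and its initial segments are uniformly Lipschitz. Precede it by a sufficiently large fixed number of maps (6).

We obtain a block $G$ and a point $z\in K_0$ with $G(z)=a$. Whenever $D(u,z)\le r$, the path from $u$ makes the three required visits, and $D(G(u),a)\le D(u,z)/2$.

Chain $n+n_1$ such blocks backward from $a$, ending at some $z\in K_0$. From the given $u$, a bounded number of steps reaches whichever of $[b,f_+(b)]$ and $[f_-(b),b]$ contains $z$, by crossing $b$ upward or downward. The $D$-distance to $z$ is then at most $r$. Now follow the blocks. For a large fixed $n_1$, the final Euclidean error is at most $2^{-n}$.

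Merge the initial steps and the $n_1$ extra blocks into the first block. Every block starts in a fixed bounded set and has bounded length, so all levels are bounded. ∎

### Proof of Theorem 1

**1) Stability of Algorithm 1.** Put $\varepsilon=(B-\rho)/5$ and $R'=R+1$. We take $W$ large, by choosing $T_0$ large if $\nu=0$ and by taking $\nu$ small otherwise. In both cases, choose $T_0$ equal to the first window $W$. For $\nu>0$, this is the largest allowed window.

In Case 1, closed lattice paths making the three visits of Lemma 4 are sweeps. In Cases 2 and 3, Lemma 4 with $a=\hat d$ supplies the sweeps that build a level. By (3), this level is within $C/W^2$ of the drag.

In Case 3, compactness gives $I\subset\mathcal R_{L_1}$ for some $L_1$. This set is open, so it contains the constructed level $u$ when $W$ is large. Two rounds of the closed path at $u$ form a sweep, provided that $|u-\hat d|\le1/(2L_1)$. We verify this below. All sweeps thus have common constants $A,L$.

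At time $T_0$, we have $|\hat v|\le CW$ and $|\hat x|\le CW^2$. Lemma 3, with $p$ a large fixed multiple of $W$, performs the initial sweep in time $O(W)$. By (3), it ends with $|v|\le C/W$ and $|x|\le X$, where $X$ does not depend on $W$.

For all later sweeps, fix $p$ with $C_1p^2\le\varepsilon$. Choose $n_0\ge(X+2B)/(c_1p^2)$, and allow any $t^*\le c_1p$. The sweeps of a cycle take time $O(M)$. For large $W$, a cycle therefore lasts at most $2\kappa W$, and at most $2\ell$ when $\ell>0$. By (3), for small $\kappa$ and large $W$,

$$|e(\tau)-e(t')|\le\varepsilon\quad\text{throughout each cycle}.\tag{7}$$

In Case 2, the parking level satisfies $|u-\hat d|\le W^{-2}$. In Case 3, the drag moves by at most $4\nu M\ell$ during a stage, so $|u-\hat d|\le CW^{-2}+4\nu M\ell$ in every cycle. This tends to zero, as required above. In either case, for small $\kappa$,

$$|u-\hat d|\,\ell^2\le C\kappa^2+4\kappa^3\le\varepsilon.\tag{8}$$

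Thus $|\hat x|\le\varepsilon$ and $|\hat v|\le\varepsilon/\ell$ while parking. In all three cases, a cycle ends with $|x|\le\rho+2\varepsilon$, and with $|v|=o(1)$ as $W\to\infty$. The conditions of Lemma 3 then hold for the next cycle.

During a cycle started at $t$, the value $\hat x(\tau)$ is within $\varepsilon$ of $\sigma\hat x(t)$ for some $\sigma\in[0,1]$. By (7), $x(\tau)$ is within $3\varepsilon$ of

$$\sigma x(t)-(1-\sigma)e(t').$$

From the second cycle on, this gives $|x|\le\rho+5\varepsilon=B$. The first trigger of a cycle comes at least $t^*$ after the cycle is planned. Hence the piecewise-linear command is causal, bounded and Lipschitz, and the controller is admissible.

**2) Upper bounds.** In Case 1, $N(T)\le T/t^*$. In Cases 2 and 3, a stage contains $O(M)$ triggers.

Let $\nu=0$. A stage starting at $t$ lasts at least $ct$ in Case 2 and at least $ct\log t$ in Case 3. The number of stages starting in $[\sqrt T,T]$ is accordingly $O(\log T)$ or $O(\log T/\log\log T)$. Each costs $O(\log T)$ triggers. Summing over the horizons $T,T^{1/2},T^{1/4},\dots$ gives the stated counts.

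For $\nu>0$, we have $W=\Theta(\nu^{-1/3})$. A stage lasts at least $\kappa W$ in Case 2 and $\kappa WM^{2/3}$ in Case 3. The rates are $O(M/W)$ and $O(M^{1/3}/W)$, as claimed.

**3) Lower bounds for constant drag.** In Case 1, take $d\notin u_0+\varsigma\mathbb Z$. Lemma 1 bounds the length of every late hold. This proves the linear count and, since constant drags are allowed for every $\nu$, the rate bound too.

For general $\theta$, subdivide $I$ so that its length $\delta$ is at most $\rho$, and draw $d$ uniformly from $I$. The cells of generation $j$ divide $I$ into $16^j$ equal parts, and we extend this grid to $\mathbb R$. Let $d^{(j)}$ be the left endpoint of the cell containing $d$. At sampling times $t\in(4^{j-1},4^j]$, use the error

$$\tfrac12\big(d-d^{(j)}\big)t^2\in[0,\rho],$$

with $j=0$ for $t\le1$. The sample is then the position that the past input would have produced under the drag $d^{(j)}$. By induction over the samples, the input on $[0,4^j]$ is a function of $d^{(j)}$.

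The following three properties hold almost surely.

*(P1) For large $j$, each of the first $4j^2+1$ levels applied in $[0,4^j]$ is at least $j^{-4}16^{-j}$ from $d$.* Given $d^{(j)}$, the probability of failure is $O(j^{-2})$, so the Borel–Cantelli lemma applies.

*(P2) The indices $j$ with $|u(4^j)-d|<\delta16^{-j-1}$ have upper density at most $3/16$.* For such an index, $u(4^j)$ and $d$ lie in equal or adjacent cells of generation $j+1$. This last event is determined by $d^{(j+1)}$ and has conditional probability at most $3/16$ given $d^{(j)}$. The strong law for bounded martingale differences gives the claim.

*(P3) For large $J$ and $H=2^{J/2}$, we have $d\notin E_H$.* This follows from Lemma 2(a) and the Borel–Cantelli lemma.

Fix such a $d$, and let $|x|\le B$ after time $T_1$. Take $J$ large, work on $[T_1,4^J]$, and put $N=N(4^J)$.

If $|u(4^j)-d|\ge\delta16^{-j-1}$, Lemma 1 forces a trigger in $(4^j,4^{j+s-1}]$, where $s$ is a fixed integer. By (P2), at least $J/4$ indices in $[J/2,J-s]$ have this property. We can therefore select at least $J/(4s)$ disjoint windows $(4^j,4^{j+s}]$, each with a trigger by time $4^{j+s-1}$. In particular,

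$$N\ge J/(4s).\tag{9}$$

This bound uses no property of the threshold.

We may now assume $N\le J^2$, since otherwise both required bounds hold. After its first trigger, each selected window has remaining length at least $2^J\ge(J^2+1)H$. It therefore contains the start of a long hold. If $d\notin\mathcal R$, Lemma 2 separates consecutive long holds by more than $c_0\log H$ triggers. Hence $N\ge cJ^2$, which is the bound of Case 2.

For the general bound, take any $j\in[J/2,J]$. The interval $[T_1,4^j]$ contains a hold of length at least $4^j/(2J^2+2)\ge H$. By (P1) and Lemma 1, its level satisfies

$$J^{-4}16^{-j}\le|u-d|\le CJ^416^{-j}.$$

One level can satisfy this for only $O(\log J)$ indices $j$. The long holds thus have at least $cJ/\log J$ distinct levels. By Lemma 2, each change of level between consecutive long holds costs at least $cJ$ triggers. Hence $N\ge cJ^2/\log J$. Monotonicity of $N(T)$ extends both bounds from $T=4^J$ to all large $T$.

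**4) Lower bounds for drifting drag.** Let $d$ move back and forth across $I$ with slope $\pm\nu$. Consider one traversal on which $|x|\le B$. It has duration $T=|I|/\nu$ and contains, say, $N$ triggers. By Lemma 1, every hold lasts at most $C\nu^{-1/3}$. Consequently, for any threshold,

$$N\ge c\nu^{-2/3}.\tag{10}$$

Put $\Lambda=\log(1/\nu)$ and $H=\nu^{-1/4}$. We may assume $N\le\nu^{-2/3}\Lambda$. Call a hold *regular* if it is long and ends with the drag outside $E_H$. The other holds have total duration at most

$$(N+1)H+CH^{-2/5}\nu^{-1}+CH^{1/20}\nu^{-1/3}=o(T).$$

There are therefore at least $c\nu^{-2/3}$ regular holds. If $I\cap\mathcal R=\emptyset$, Lemma 2 gives $N\ge c\nu^{-2/3}\Lambda$, which is the bound of Case 2.

In general, let $P$ be the number of distinct levels of regular holds. By Lemma 2, the level changes between a regular hold and the next long hold at most $CN/\Lambda$ times. Since the drag is monotone, a long hold ending in $E_H$ has a regular hold as its next long hold only $O(H^{1/20})$ times. With (10), this gives $P\le CN/\Lambda$.

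Put $h=T/(4N+4)$. Regular holds of length at least $h$ occupy time at least $T/2$. Throughout each of them, $|u-d|\le C/h^2$ by Lemma 1. The drag spends time at most $2C/(\nu h^2)$ this close to any given level. Hence

$$\frac T2\le\frac{CP}{\nu h^2}\le\frac{CN^3}{\nu\Lambda T^2},$$

and $N/T\ge c(\nu\Lambda)^{1/3}$. These estimates hold on every late traversal, which proves the rate bounds. ∎

**Remark 2.** Part 4 uses neither measurement errors nor causality. The rate bounds hold even for a controller that knows the state exactly and the drag in advance.

**Theorem 2.** *Let $\zeta,\xi,\varsigma,S$ be rational, let $B>\rho$, and let $t^*$ be sufficiently small.*

*(a) For every $I$, the fixed strategy is in Case 1 and the relative strategy is in Case 2.*

*(b) Under the conditions of Section III-C, both switched thresholds (4) have a wide corner. Their reversible sets are*

$$\mathcal R=\{|u|>S+\varsigma\}\ \text{ for }\theta_\wedge,\qquad \mathcal R=\{|u|<S-\varsigma\}\ \text{ for }\theta_\vee.$$

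*Consequently, the first four rows of Table I hold.*

*Proof.* The relative threshold and $\theta_\vee$ are convex and nonconstant. For $\theta_\wedge$, take $b=0$. Then

$$K=\Big[-\frac{\xi}{1-\zeta},\frac{\xi}{1-\zeta}\Big],\qquad r=\frac{\log(1+\zeta)}{\zeta}.$$

The closed $r$-neighborhood of $K$ is $\{|u|\le2\xi/(1-\zeta)\}$. It lies in $(-S,S)$, where $\theta_\wedge$ is convex.

It remains to find $\mathcal R$. An affine map other than the identity has at most one fixed point. So, for all but finitely many $u\in\mathcal R_L$, the branches of a defining closed path compose to the identity. The slope of this composition is $(1+\zeta)^i(1-\zeta)^j$, where $i+j$ counts the steps taken from sloped pieces of $\theta$.

Write $\zeta=k/l$ in lowest terms, so that $l\ge2$. The integer $(l+k)^i(l-k)^j$ is coprime to $l$. The slope can therefore equal one only if $i=j=0$. For the relative threshold this is impossible, and $\mathcal R=\emptyset$.

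For a switched threshold, the closed path stays in the closed set $Z=\{\theta=\varsigma\}$. It visits both sides of $u$, so $u$ and $u\pm\varsigma$ lie in $Z$. By closedness, this holds for every $u\in\mathcal R_L$. Conversely, if these three points lie in $Z$, the closed path of Section III-C is available. Thus $\mathcal R$ is the interior of $\{u:u,u\pm\varsigma\in Z\}$. This gives the stated sets, using $\varsigma<S$ for $\theta_\wedge$. ∎

**Remark 3.** The rationality of $\zeta$ cannot simply be dropped. For $\zeta=(\sqrt5-1)/2$, we have $(1+\zeta)^2(1-\zeta)=1$. From any $u>\xi$, the steps up, down, up stay positive, visit both sides of $u$, and return to $u$. With this gain, the relative strategy is in Case 3 whenever $I\subset(\xi,\infty)$.

Finally, the triggering conditions in [4] can be applied to both axes together. Let $x,u,w\in\mathbb R^2$ and $d\in I^2$, with the bounds of Section II imposed on each coordinate. Trigger when $\|w-u\|\ge\theta(\|u\|)$ in the Euclidean norm.

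**Theorem 3.** *Let Assumption 1 hold, let $B>\rho$, and let $t^*$ be sufficiently small. The joint trigger has optimal count $\log T$ and optimal rate $\nu^{1/3}$. The lower bound on the count holds for each lateral drag and almost every longitudinal drag.*

*Proof.* The lower bounds are (9) and (10), applied to the longitudinal coordinate with constant lateral drag and zero lateral errors.

A step can now go to any point of the circle of radius $\theta(\|u\|)$ about $u$. We claim that any two levels in a bounded set are joined by a path of bounded length. For a target $a$, put

$$\chi(z)=\|z-a\|-\theta(\|z\|).$$

The Lipschitz constant of $\theta$ is less than one. A step directly away from $a$ therefore increases $\chi$ by at least a fixed amount, and we may assume $\chi(u)>0$.

Step directly toward $a$ until the next such step would give $\chi\le0$. The circle of possible successors now contains a point with $\chi\le0$, while the opposite point has $\chi>0$. It thus contains a point with $\chi=0$, from which one step reaches $a$. This proves the claim.

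Use the claim to visit $\hat d+\mathbf e_j$, $\hat d-\mathbf e_j$, $\hat d+\mathbf e_j$ for the unit vectors $\mathbf e_1$ and then $\mathbf e_2$, and to finish exactly at $\hat d$. This is a planar sweep. Let each stage consist of one cycle of $n_0$ such sweeps, with $\ell=\kappa W$. Part 1 of the proof of Theorem 1 applies to each coordinate. A stage has $O(1)$ triggers and lasts at least $\kappa W$, which gives both upper bounds. ∎

## V. Illustrative Example

### A. Parameter setting

We use the values of [4]: $\varsigma=2$, $\zeta=0.9$, $\xi=0.1$ and $S=0.55$. The aerodynamic drag of the leading vehicle has magnitude about $0.05735\ \mathrm{m/s^2}$ at $10\ \mathrm{m/s}$ and $0.00918\ \mathrm{m/s^2}$ at $4\ \mathrm{m/s}$. We treat it as constant and take $u_0=0$ and $B=0.5$ m. The figures below are direct calculations.

### B. Analysis of the reachable levels

Let $d=0.05735$. Under the fixed threshold, every level is an even integer. Taking a second difference of $x$ shows that a hold with $|x|\le B$ lasts at most $4\sqrt{B/|u-d|}$, which is less than $12$ s for every controller.

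Under the relative threshold, the signs $-,+,+,+,-,-,-,+$ give the levels

$$0,\ -0.1,\ 0.09,\ 0.271,\ 0.6149,\ -0.03851,\ -0.173169,\ -0.4290211,\ 0.05709789.$$

After eight triggers, the residual acceleration is below $2.6\times10^{-4}\ \mathrm{m/s^2}$. A vehicle starting at rest relative to its slot, with zero position error, can hold this level for more than $60$ s. Under the joint fixed threshold, two triggers reach $(d,0)$ exactly, through the level $(d/2,\sqrt{4-d^2/4})$.

### C. Analysis of the switching boundary

These parameters do not satisfy the conditions of Section III-C, and they show that some condition is needed. Use the rule [4, (12)], which is relative for $|u|<0.55$ and fixed otherwise.

A step from the relative zone lands in $0.045<|u|<1.145$. If it lands in the fixed zone, steps of size $2$ never return to the relative zone. Hence no level after the initial one lies in $[-0.045,0.045]$. For the drag at $4\ \mathrm{m/s}$, Lemma 1 then forces a linear number of triggers for every admissible controller.

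## VI. Conclusion

For a cruising double-integrator vehicle with a continuous command, the threshold determines the best possible order of the trigger count. The fixed threshold cannot approximate a generic drag. The relative threshold with rational gain approximates it quickly but must rebuild its level after every correction. A suitably designed switched threshold can both build and reuse a level, and is then order-optimal among the thresholds of Assumption 1. A joint trigger does better still, at the price of lateral maneuvers.

The results are asymptotic and assume exact actuation. Algorithm 1 is a benchmark, with no attempt to optimize its transient, constants or ride comfort. Speed-dependent drag, random measurement errors and a full classification of discontinuous switched thresholds remain open.
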